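# A short geometric proof of the uncertainty principle for lowband graph signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mazarguil, Oudre and Vayatis bounded from below the support size of a lowband signal on a connected unweighted graph. We give a short, self-contained proof of their bound, with the same constant. The signal is read along a single path, and the triangle inequality for angles is applied to the signed cyclic shifts of the resulting vector. No graph is transformed, no minimization problem is solved and no eigenvalue is computed. The proof covers every cutoff frequency in $(0,4]$ that is at least the first non-zero Laplacian eigenvalue. Below that eigenvalue all lowband signals are constant, and the bound can fail.**

***Index Terms*—graph signal processing, uncertainty principle, lowband graph signals, discrete Wirtinger inequality**

## I. Introduction

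An uncertainty principle prevents a signal from being concentrated in two representations at once. For discrete signals, concentration is often measured by the size of the support, as in [1], [2]. On a graph, the resulting bounds can be very weak, because the Laplacian may have sparse eigenvectors [3].

Mazarguil, Oudre and Vayatis [4] showed that this obstruction disappears at low frequencies. On a connected unweighted graph, a non-constant signal whose frequencies lie in $[0,\lambda]$, with $0<\lambda<2$, has at least

$$C(\lambda)=\frac12\left(\frac{\pi}{\cos^{-1}(1-\frac{\lambda}{2})}-1\right) \tag{1}$$

non-zero values. Their proof turns a spanning tree into a sorted path by successive insertions, then minimizes a quadratic form with Lagrange multipliers. Two other lines of research bear on this result.

The first concerns Faber–Krahn inequalities on graphs, which bound Laplacian eigenvalues from below in terms of the number of nodes or edges [5], [6]. In a recent contribution, He and Yu [7] compare a graph with an extremal one by keeping a shortest path from the boundary to the maximum of an eigenfunction, and giving the maximal value to the remaining nodes. We borrow this device.

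The second concerns the discrete Wirtinger inequalities of Fan, Taussky and Todd [8], which contain the case of a path. Mirroring a sequence to change its boundary conditions is standard in this area (see [8], [9]). The periodic inequality also has geometric proofs. Shisha [10] uses the length of spherical curves, and Cufí, Reventós and Rodríguez [11] use the classification of isometries. The idea of arguing with shifts on a sphere belongs to this tradition.

The contribution of this article is to combine these ideas into a proof of the bound (1) that needs one vector and one isometry. A zero of the signal lets us insert a sign into the cyclic shift at no cost. If the support has $M$ nodes, then $2M+1$ signed shifts send the vector to its opposite, while each shift turns it by at most $\cos^{-1}(1-\lambda/2)$. Comparing the total with $\pi$ gives $M\ge C(\lambda)$. The complete proof is in Appendix A.

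## II. Support size of lowband graph signals

### A. Notation and Background

Let $\mathcal G=(V,E)$ be a connected, undirected and unweighted graph with $N\ge2$ nodes. A signal is a vector $\mathbf x\in\mathbb C^V$. We write $\|\mathbf x\|$ for its Euclidean norm and $\|\mathbf x\|_0$ for the size of its support. The combinatorial Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and its kernel consists of the constant signals. The smoothness of $\mathbf x$ is

$$S_{\mathcal G}(\mathbf x)=\sum_{\{i,j\}\in E}|x_i-x_j|^2=\mathbf x^*\mathbf L\mathbf x .$$

The lowband space $\mathrm{PW}_{\mathcal G}(\lambda)$ is spanned by the eigenvectors of $\mathbf L$ with eigenvalue at most $\lambda$. Expanding in an orthonormal eigenbasis gives

$$S_{\mathcal G}(\mathbf x)\le\lambda\|\mathbf x\|^2\qquad\text{for }\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda). \tag{2}$$

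### B. A cautionary example: constant signals

The theorem of [4] is stated for $N>2$, $\lambda<2$ and every non-null $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$. Read literally, it has an exception. If $0<\lambda<\lambda_2$, the non-null lowband signals are exactly the non-zero constants, and the claim reduces to the numerical inequality $N\ge C(\lambda)$. This fails for small $\lambda$. On a triangle, for instance, $\mathbf x=(1,1,1)^T$ belongs to $\mathrm{PW}_{\mathcal G}(0.1)$, whereas $C(0.1)>4$.

In the range $\lambda<\lambda_2$ there is therefore nothing to prove: the claim holds if and only if $N\ge C(\lambda)$. The next theorem covers all the other cases.

### C. Uncertainty principle

***Theorem** 1 (Lowband uncertainty principle, after [4]):* Let $\mathcal G$ be a connected unweighted graph with $N\ge2$ nodes, let $0<\lambda\le4$, and let $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$ be non-null. Assume that $\lambda\ge\lambda_2$, which is automatic if $\mathbf x$ is not constant. Then

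$$\|\mathbf x\|_0\ \ge\ \frac12\left(\frac{\pi}{\cos^{-1}(1-\frac{\lambda}{2})}-1\right). \tag{3}$$

*Sketch of proof:* Let $M=\|\mathbf x\|_0$. Walk from a zero of $\mathbf x$ to a maximum of $|\mathbf x|$, wait there, and walk back, recording $2M+1$ values of $|\mathbf x|$ in a vector $\mathbf z$. By (2), a signed cyclic shift turns $\mathbf z$ by at most $\cos^{-1}(1-\lambda/2)$. After $2M+1$ shifts $\mathbf z$ has become $-\mathbf z$, so it has turned by at least $\pi$. Appendix A gives every detail.

Together with Section II-B, Theorem 1 establishes the statement of [4] in every case in which it is true. In particular, $\|\mathbf x\|_0\ge\min(N,C(\lambda))$ for all $0<\lambda\le4$ and all non-null $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$. The assumptions $N>2$ and $\lambda<2$ are not needed.

## III. Consequence for sparse-lowband decomposition

Following [4], a $\lambda$-SLD of a signal $\mathbf x$ is a decomposition $\mathbf x=\mathbf t+\mathbf s$ with $\mathbf s\in\mathrm{PW}_{\mathcal G}(\lambda)$. It is optimal if it minimizes $\|\mathbf t\|_0$. The uniqueness criterion of [4] follows from Theorem 1 by the usual argument of [1], [2].

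***Theorem** 2 (Uniqueness criterion, after [4]):* Let $\mathcal G$ be as in Theorem 1 and let $\lambda_2\le\lambda\le4$. A $\lambda$-SLD $(\mathbf t,\mathbf s)$ of $\mathbf x$ with $\|\mathbf t\|_0<C(\lambda)/2$ is the unique optimal one.

*Proof:* If $(\mathbf t',\mathbf s')$ is another $\lambda$-SLD of $\mathbf x$, then $\mathbf t-\mathbf t'=\mathbf s'-\mathbf s$ is a non-null lowband signal. Hence

$$\|\mathbf t\|_0+\|\mathbf t'\|_0\ge\|\mathbf t-\mathbf t'\|_0\ge C(\lambda)>2\|\mathbf t\|_0,$$

so $\|\mathbf t'\|_0>\|\mathbf t\|_0$. ∎

## IV. Comparison and illustration

### A. Comparison with earlier arguments

The proof in [4] has two parts. The first builds a sequence of $N$ trees and checks, case by case, that the smoothness never increases. The second solves a constrained minimization problem for each position of the zero value, then minimizes over that position. Neither part is used here.

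The device of [7] can replace the first part, but it leaves the sharp inequality on a path to be proved. That inequality can be quoted from [8]. It can also be derived by diagonalizing a tridiagonal matrix, or by completing squares with sine weights. Both derivations require finding the extremal sine vector and verifying its recurrence and boundary conditions.

Appendix A replaces this work with the identity $\mathbf T^{2M+1}=-\mathbf I$ for a signed shift $\mathbf T$. No extremal vector is needed. The argument also accounts for each term of (3): $2M+1$ is a number of steps, $\cos^{-1}(1-\lambda/2)$ bounds the angle of one step, and $\pi$ is the angle between opposite vectors.

### B. An example with no loss

This example is not needed for the proof. On the path with nodes $0,\dots,M$, take $x_k=\sin k\varphi$ with $\varphi=\pi/(2M+1)$. The vector built in Appendix A is $\mathbf z=(\sin j\varphi)_{0\le j\le2M}$. The vector $\mathbf w=(\cos j\varphi)_{0\le j\le 2M}$ is orthogonal to $\mathbf z$ and has the same norm, and

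$$\mathbf T^m\mathbf z=\cos(m\varphi)\,\mathbf z+\sin(m\varphi)\,\mathbf w .$$

The shifts thus move along a great circle in steps of angle $\varphi$. Since $\|\mathbf z\|^2=2\|\mathbf x\|^2$ and $\|\mathbf T\mathbf z-\mathbf z\|^2=2S_{\mathcal G}(\mathbf x)$ here, the ratio $\lambda=S_{\mathcal G}(\mathbf x)/\|\mathbf x\|^2$ equals $2-2\cos\varphi$, and $C(\lambda)=M$.

For a signal that has a zero, the proof uses the lowband assumption only through the inequality in (2). The example shows that the constant cannot be improved under that inequality alone. We do not claim that this $\mathbf x$ is lowband.

## V. Conclusion

On a connected unweighted graph, and for $\lambda_2\le\lambda\le4$, the lowband uncertainty principle follows from one shortest path and the triangle inequality for angles. The proof keeps the constant of [4] and gives it a geometric meaning. The only exceptions to the original statement are the constant signals with $\lambda<\lambda_2$ and $C(\lambda)>N$.

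## References

[1] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM Journal on Applied Mathematics*, vol. 49, no. 3, pp. 906–931, 1989.

[2] M. Elad and A. M. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Transactions on Information Theory*, vol. 48, no. 9, pp. 2558–2567, 2002.

[3] O. Teke and P. P. Vaidyanathan, "Uncertainty principles and sparse eigenvectors of graphs," *IEEE Transactions on Signal Processing*, vol. 65, no. 20, pp. 5406–5420, 2017.

[4] A. Mazarguil, L. Oudre, and N. Vayatis, "An uncertainty principle for lowband graph signals," *IEEE Signal Processing Letters*, vol. 29, 2022.

[5] J. Friedman, "Minimum higher eigenvalues of Laplacians on graphs," *Duke Mathematical Journal*, vol. 83, no. 1, pp. 1–18, 1996.

[6] A. Katsuda and H. Urakawa, "The Faber-Krahn type isoperimetric inequalities for a graph," *Tohoku Mathematical Journal*, vol. 51, no. 2, pp. 267–281, 1999.

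[7] W. He and C. Yu, "Faber-Krahn inequalities for first Dirichlet eigenvalues of combinatorial $p$-Laplacian on graphs with boundary," *arXiv preprint arXiv:2603.20814*, 2026.

[8] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatshefte für Mathematik*, vol. 59, pp. 73–90, 1955.

[9] J. Novotná, "Variations of discrete analogues of Wirtinger's inequality," *Časopis pro pěstování matematiky*, vol. 105, no. 3, pp. 278–285, 1980.

[10] O. Shisha, "On the discrete version of Wirtinger's inequality," *American Mathematical Monthly*, vol. 80, pp. 755–760, 1973.

[11] J. Cufí, A. Reventós, and C. J. Rodríguez, "A discrete approach to Wirtinger's inequality," *Journal of Mathematical Inequalities*, vol. 13, no. 3, pp. 737–746, 2019.

## Appendix A: Proof of Theorem 1

**Angles.** Write $\angle(\mathbf p,\mathbf q)\in[0,\pi]$ for the angle between two non-null real vectors. We use the classical triangle inequality

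$$\angle(\mathbf p,\mathbf w)\le\angle(\mathbf p,\mathbf q)+\angle(\mathbf q,\mathbf w).$$

To check it, take unit vectors and call the angles on the right $\alpha$ and $\beta$. Splitting $\mathbf p$ and $\mathbf w$ along $\mathbf q$ and $\mathbf q^\perp$, Cauchy–Schwarz gives $\langle\mathbf p,\mathbf w\rangle\ge\cos\alpha\cos\beta-\sin\alpha\sin\beta=\cos(\alpha+\beta)$. This proves the inequality when $\alpha+\beta\le\pi$, and it is trivial otherwise.

**Proof of Theorem 1.** We may assume that $\mathbf x$ has a zero. Indeed, $\mathrm{PW}_{\mathcal G}(\lambda)$ has dimension at least 2 because $\lambda\ge\lambda_2$. It therefore contains a non-null signal with a zero, and the bound for that signal implies the bound for signals of full support.

Let $M=\|\mathbf x\|_0$ and $n=2M+1$. Take a shortest path $v_0,\dots,v_r$ from the zero set of $\mathbf x$ to a node where $|\mathbf x|$ is maximal. By minimality, $v_1,\dots,v_r$ are distinct nodes of the support, so $1\le r\le M$. Put $a_k=|x_{v_k}|$, so that $a_0=0$, and define

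$$\mathbf z=(0,\ a_1,\dots,a_r,\ \underbrace{a_r,\dots,a_r}_{2(M-r)},\ a_r,\dots,a_1)\in\mathbb R^n .$$

At each of the $M-r$ support nodes off the path we have $|\mathbf x|\le a_r$. Hence $\|\mathbf z\|^2\ge2\|\mathbf x\|^2>0$.

Consider the signed shift

$$\mathbf T(p_1,\dots,p_n)=(p_2,\dots,p_n,-p_1).$$

It is a linear isometry, and $\mathbf T^n=-\mathbf I$ because in $n$ shifts each entry changes sign exactly once. Since $\mathbf z$ starts with $0$, the entries of $\mathbf T\mathbf z-\mathbf z$ are the $2r$ numbers $\pm(a_k-a_{k-1})$, $1\le k\le r$, together with zeros. As $|a_k-a_{k-1}|\le|x_{v_k}-x_{v_{k-1}}|$, inequality (2) gives

$$\|\mathbf T\mathbf z-\mathbf z\|^2=2\sum_{k=1}^r(a_k-a_{k-1})^2\le2S_{\mathcal G}(\mathbf x)\le2\lambda\|\mathbf x\|^2\le\lambda\|\mathbf z\|^2 .$$

The left side equals $(2-2\cos\theta)\|\mathbf z\|^2$, where $\theta=\angle(\mathbf z,\mathbf T\mathbf z)$. Thus $\theta\le\cos^{-1}(1-\lambda/2)$. Since $\mathbf T$ preserves angles,

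$$\pi=\angle(\mathbf z,\mathbf T^n\mathbf z)\le\sum_{j=0}^{n-1}\angle(\mathbf T^j\mathbf z,\mathbf T^{j+1}\mathbf z)=n\theta\le(2M+1)\cos^{-1}\!\Big(1-\frac\lambda2\Big),$$

which is (3). ∎
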